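# First-Order Methods with Inexact Oracle: the Exact Minimax Error in the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a smooth strongly convex function can be minimized with $N$ calls to the $(\delta,L,\mu)$-oracle of Devolder, Glineur and Nesterov. For unconstrained problems we obtain the minimax error exactly, for every $N$, $\delta\ge0$, $0<\mu<L$ and initial distance $R$. It is the value of an explicit minimization problem in $N+1$ angles. A method that stores a fixed number of vectors attains it, and no deterministic method does better in dimension at least $2N+2$.

With $\kappa=L/\mu$, the number of calls needed for accuracy $\epsilon$ is
$$(1+o(1))\Big(\frac{\sqrt\kappa}{2}\ln\frac{\mu R^2}{\epsilon}+\frac{\pi^2}{8}\,\frac{\kappa\delta}{\epsilon}\Big)$$
as $\kappa\to\infty$, $\mu R^2/\epsilon\to\infty$ and $\delta/\epsilon\to0$. This formula also holds for the larger class of all convex functions that admit such an oracle.

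For an arbitrary feasible set, we give a projected method whose guarantee contains that of the fast gradient method as a special case. When the oracle error dominates, the sharp constant becomes $\pi^2/4$, so constraints double the complexity.

## 1 The minimax error with a $(\delta,L,\mu)$-oracle

Let $E$ be a Euclidean space, $Q\subseteq E$ a closed convex set and $f$ a convex function on $Q$. Our problem is
$$f^*=\min_{x\in Q}f(x).\tag{1.1}$$
The starting point is $0\in Q$, and some solution $x^*$ satisfies $\|x^*\|\le R$, where $R>0$. Throughout, $\delta\ge0$, $0<\mu<L$ and
$$q=\frac\mu L,\qquad\kappa=\frac L\mu,\qquad M=L-\mu,\qquad\sigma=\frac{\mu L}{L-\mu},\qquad\Lambda=L+\sigma .$$
Note that $1/\sigma+1/L=1/\mu$ and $\sigma/\Lambda=q$. We write $S^{1,1}_{\mu,L}(E)$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient.

### 1.1 Motivation and definition

**Definition 1** ([2]). A $(\delta,L,\mu)$-oracle for $f$ assigns to each $x\in Q$ a pair $(f_x,g_x)$ such that
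$$\frac\mu2\|y-x\|^2\le f(y)-f_x-\langle g_x,y-x\rangle\le\frac L2\|y-x\|^2+\delta\qquad\forall y\in Q.\tag{1.2}$$

The main theorem of Devolder, Glineur and Nesterov [2, Theorem 7] bounds the error of the fast gradient method, after $k+1$ calls, by
$$\min\Big\{\frac{2LR^2}{k^2},\ \frac{LR^2}2e^{-k/(2\sqrt\kappa)}\Big\}+\min\Big\{\frac k3+2.4,\ 1+\sqrt\kappa\Big\}\delta.\tag{1.3}$$
Their Theorem 8 restricts the exponents that can occur in a bound of this shape. It does not give the best error for specified parameters.

Intermediate gradient methods [3] trade speed against robustness. By restarting them, Dvurechensky and Gasnikov [7, Theorem 4.1] reach accuracy $\epsilon$ in $O(\kappa^{1/p}\ln(\mu R^2/\epsilon))$ calls when $\delta=O(\epsilon\kappa^{1/p-1})$, for any $p\in[1,2]$.

Exact answers are known for exact oracles. The case $\mu=0$ is treated in [8, 4], and the distance to the solution for $\mu>0$ in [12, 6]. Following the method of [9], Drori [5] recently determined the exact error in function value for $\mu>0$ and $\delta=0$. Zoll and Grimmer [15] optimize methods for inexactly smooth convex functions with exact subgradients, and prove exact optimality when the subgradients have bounded variation. To our knowledge, neither the minimax error nor its leading constant was known for a $(\delta,L,\mu)$-oracle with $\delta>0$.

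We distinguish three classes of problems, each with an arbitrary $(\delta,L,\mu)$-oracle:

- $\mathcal S$: $Q=E$ and $f\in S^{1,1}_{\mu,L}(E)$;
- $\mathcal U$: $Q=E$ and $f$ is convex;
- $\mathcal C$: $Q$ is arbitrary and $f$ is convex, which is the full setting of [2].

A method is any deterministic rule that knows $Q,\delta,L,\mu,R,N$, makes at most $N$ calls and returns a point of $Q$. The minimax error $\mathcal R_N$ of a class is the least bound on $f(\text{output})-f^*$ that methods can guarantee in all dimensions. Clearly $\mathcal R_N(\mathcal S)\le\mathcal R_N(\mathcal U)\le\mathcal R_N(\mathcal C)$.

**Definition 2.** Angles $0<\varphi_0\le\dots\le\varphi_N\le\pi/2$, with $\varphi_0<\pi/2$, are *admissible* if $\cos\varphi_N\le\sqrt q$ and
$$\kappa\big(1-\cos(\varphi_k-\varphi_{k-1})\big)\le1-\frac{\cos\varphi_k}{\cos\varphi_0},\qquad1\le k\le N.\tag{1.4}$$
Their *cost* is $\frac{\sigma R^2}2\tan^2\varphi_0+\delta\sum_{k=1}^NB_k$, where
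$$B_k=\max\Big\{\frac{\cos\varphi_{k-1}-\cos\varphi_k}{\cos\varphi_0},\ \kappa\big(1-\cos(\varphi_k-\varphi_{k-1})\big)\Big\}.\tag{1.5}$$
We denote by $\mathcal E_N$ the infimum of the cost over admissible angles.

Our main result, Theorem 5, is the equality
$$\mathcal R_N(\mathcal S)=\mathcal E_N .$$

### 1.2 Properties

For a closed proper convex function $G$, let $G_L(x)=\min_w\{G(w)+\frac L2\|x-w\|^2\}$ be its Moreau envelope. Passing to the envelope adds $\frac1{2L}\|\cdot\|^2$ to the Fenchel conjugate. This has three standard consequences:

- $G\le H$ if and only if $G_L\le H_L$;
- $G\mapsto G_L$ is a bijection from the closed proper $\sigma$-strongly convex functions onto $S^{1,1}_{\mu,L}(E)$;
- $G$ and $G_L$ have the same minimum value and the same minimizers.

Inexact proximal steps are known to produce inexact oracles [1]. On $E$, the two notions are equivalent if the proximal error is measured by approximate subgradients, in the manner of [11]. Given $x$ and a pair $(f_x,g_x)$, put
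$$w_x=x-\frac{g_x}L,\qquad\pi_x(y)=f_x-\frac{\|g_x\|^2}{2L}+\langle g_x,y-w_x\rangle+\frac\sigma2\|y-w_x\|^2.$$

**Lemma 1.** *Let $Q=E$ and $f=G_L$. The pair $(f_x,g_x)$ satisfies (1.2) if and only if*
$$\pi_x\le G\quad\text{and}\quad G(w_x)\le\pi_x(w_x)+\delta.$$

*Proof.* The envelope of $\pi_x$ is the quadratic with Hessian $\mu I$ whose value and gradient at $x$ are $f_x$ and $g_x$. This is the lower bound on $f$ in (1.2). The upper bound equals $\pi_x(w_x)+\delta+\frac L2\|\cdot-w_x\|^2$. It is the envelope of the function equal to $\pi_x(w_x)+\delta$ at $w_x$ and to $+\infty$ elsewhere. The first property above concludes the proof. □

**Lemma 2.** *A $(\delta,L,\mu)$-oracle for $f$ on $E$ is also one for some $\bar f\in S^{1,1}_{\mu,L}(E)$ with $|f-\bar f|\le\delta$.*

*Proof.* The lower bound on $f$ from any point $x'$ lies below the upper bound from any point $x$. As in Lemma 1, this means that $\pi_{x'}(w_x)\le\pi_x(w_x)+\delta$. Hence $G=\sup_{x'}\pi_{x'}$ is closed, proper and $\sigma$-strongly convex, and the oracle is valid for $\bar f=G_L$. Both $f(x)$ and $\bar f(x)$ lie in $[f_x,f_x+\delta]$. □

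### 1.3 Paper structure

Section 2 introduces the potential function behind our upper bounds. Section 3 gives the optimal method for unconstrained problems, and Section 4 a projected method for arbitrary $Q$. Section 5 proves the lower bounds and derives the number of calls required for a target accuracy.

## 2 A potential function

### 2.1 One-step inequality

Fix $\nu>0$ and $\omega>0$. We will take $\omega=\sigma$ without constraints and $\omega=\mu$ with constraints. Consider coefficients with
$$0\le\alpha_k\le B_k\le A_k:=\sum_{i=1}^k\alpha_i\le1,\tag{2.1}$$
and put $A_0=0$, $t_k=1-A_k$ and $m_k=\nu+\omega(1-t_k^2)$. Then
$$m_k-m_{k-1}=\omega(2t_{k-1}\alpha_k-\alpha_k^2).\tag{2.2}$$

In this subsection $B_k>0$. Starting from $y_0=z_0=c_0=0$, each method produces points $w_k,z_k$ and the convex combinations
$$\bar x_k=\frac{\alpha_kz_{k-1}+(B_k-\alpha_k)y_{k-1}}{B_k},\qquad y_k=\frac{(A_k-B_k)y_{k-1}+B_kw_k}{A_k},\qquad c_k=A_ky_k+t_kz_k.\tag{2.3}$$
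The two sequences $\alpha_k,B_k$ and the first two combinations come from the intermediate gradient method [3, 7]. We treat strong convexity differently. The quadratic part of the objective is split off and evaluated only at the final average, of which $c_k$ is the current forecast.

For a convex function $P$ and $u\in\operatorname{dom}P$, define
$$\Psi_k=A_k\big(P(y_k)-P(u)\big)+\frac\omega2\big(\|A_ky_k+t_ku\|^2-\|u\|^2\big)+\frac{m_k}2\|z_k-u\|^2 .$$
Terms with coefficient zero are omitted, so $\Psi_0=\frac\nu2\|u\|^2$.

**Lemma 3.** *Let $l_k\le P$ be an affine function with slope $s_k$ and $P(w_k)\le l_k(w_k)+\delta_k$. Put*
$$r_k=s_k+\omega c_{k-1},\qquad v=z_{k-1}-u,\qquad d=\alpha_kv+B_k(w_k-\bar x_k).$$
*Then*
$$\Psi_k-\Psi_{k-1}\le B_k\delta_k+\langle r_k-\omega t_{k-1}v,d\rangle+\frac\omega2\|d\|^2+\frac{m_k}2\|z_k-u\|^2-\frac{m_{k-1}}2\|v\|^2.\tag{2.4}$$

*Proof.* By (2.3),
$$d=B_kw_k-(B_k-\alpha_k)y_{k-1}-\alpha_ku=A_ky_k-A_{k-1}y_{k-1}-\alpha_ku.$$
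Hence $B_kl_k(w_k)=(B_k-\alpha_k)l_k(y_{k-1})+\alpha_kl_k(u)+\langle s_k,d\rangle$. Convexity and $l_k\le P$ give
$$\begin{aligned}A_kP(y_k)&\le(A_k-B_k)P(y_{k-1})+B_k\big(l_k(w_k)+\delta_k\big)\\&\le A_{k-1}P(y_{k-1})+\alpha_kP(u)+\langle s_k,d\rangle+B_k\delta_k.\end{aligned}\tag{2.5}$$
Moreover, $A_{k-1}y_{k-1}+t_{k-1}u=c_{k-1}-t_{k-1}v$, and $A_ky_k+t_ku$ is this vector plus $d$. So the middle term of $\Psi$ changes by $\omega\langle c_{k-1}-t_{k-1}v,d\rangle+\frac\omega2\|d\|^2$. Adding the three changes gives (2.4). □

### 2.2 From coefficients to angles

Take $\omega=\sigma$. For any coefficients satisfying (2.1), put
$$b_k=\frac{B_k}\Lambda,\qquad\eta_k=\frac{\alpha_k+\sigma t_kb_k}{m_k},\qquad D_k=b_k-\frac\sigma2b_k^2-\frac{m_k}2\eta_k^2,\tag{2.6}$$
and define nondecreasing angles in $(0,\pi/2]$ by
$$\nu=\sigma\tan^2\varphi_0,\qquad\cos\varphi_k=t_k\cos\varphi_0.\tag{2.7}$$
The numbers $D_k$ will govern both the upper and the lower bound.

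**Lemma 4.** *We have $D_k\ge0$ if and only if $\kappa(1-\cos(\varphi_k-\varphi_{k-1}))\le B_k$. We have $t_N^2\le(\nu+\sigma)/\Lambda$ if and only if $\cos\varphi_N\le\sqrt q$.*

*Proof.* Put $\rho=1/\cos\varphi_0$. Then $\nu+\sigma=\sigma\rho^2$, which gives the second claim. Since $1-qB_k\ge t_k\ge\cos\varphi_k$, we can write $1-qB_k=\cos\psi$ with $0\le\psi\le\varphi_k$. Then
$$m_k=\sigma\rho^2\sin^2\varphi_k,\qquad b_k-\frac\sigma2b_k^2=\frac{\sin^2\psi}{2\sigma},\qquad0\le m_k\eta_k=\rho(\cos\varphi_{k-1}-\cos\psi\cos\varphi_k).$$
Thus $D_k\ge0$ is equivalent to $\cos\varphi_{k-1}\le\cos(\varphi_k-\psi)$, that is, to $\varphi_k-\varphi_{k-1}\le\psi$. □

**Remark 1.** By a Schur complement, $D_k\ge0$ is equivalent to
$$\begin{pmatrix}1+\nu/\sigma&t_{k-1}&t_k\\t_{k-1}&1&1-qB_k\\t_k&1-qB_k&1\end{pmatrix}\succeq0 .$$
The cost $\nu R^2/2+\delta\sum B_k$ is linear in $(\nu,t,B)$. So $\mathcal E_N$ and optimal angles are obtained from a convex program in $2N+1$ scalar variables.

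To count iterations we use, for $0<\varphi<\pi/2$,
$$I(\varphi)=\int_\varphi^{\pi/2}\frac{d\theta}{\sqrt{2(1-\cos\theta/\cos\varphi)}}=\int_0^1\frac{dA}{\sqrt{2A\,(\tan^2\varphi+A(2-A))}}.$$
The substitution is $A=1-\cos\theta/\cos\varphi$, for which $d\theta=dA/\sqrt{\tan^2\varphi+A(2-A)}$. We have
$$I(\varphi)\le\min\Big\{\sqrt2\cot\varphi,\ \operatorname{arsinh}(\sqrt2\cot\varphi)+\frac14\Big\}.\tag{2.8}$$
For the first bound, drop $A(2-A)$. For the second, use $\tan^2\varphi+A(2-A)\ge(\tan^2\varphi+2A)(1-A/2)$ and $(1-A/2)^{-1/2}\le1+A/2$.

## 3 Optimal method with $(\delta,L,\mu)$-oracle

In this section $Q=E$ and $\omega=\sigma$.

### 3.1 The method

Take admissible angles. A repeated angle contributes nothing to the cost, so we delete repetitions and decrease $N$ accordingly. Define $\nu,t_k$ by (2.7), $\alpha_k=t_{k-1}-t_k$, $B_k$ by (1.5) and $\eta_k$ by (2.6). Then $B_k>0$, (2.1) follows from (1.4), and $D_k\ge0$ by Lemma 4.

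**Algorithm 1** (unconstrained problems)

1. Set $y_0=z_0=c_0=0$.
2. For $k=1,\dots,N$:
   - compute $\bar x_k$ by (2.3), and obtain $g_k$ from the oracle at $x_k=(\bar x_k-qc_{k-1})/(1-q)$;
   - set $w_k=x_k-g_k/L$ and $r_k=g_k+\sigma(c_{k-1}-w_k)$;
   - set $z_k=z_{k-1}-\eta_kr_k$, and compute $y_k,c_k$ by (2.3).
3. Return $c_N$.

### 3.2 Convergence rate

**Theorem 1.** *On the class $\mathcal S$, Algorithm 1 satisfies*
$$f(c_N)-f^*\le\frac{\nu R^2}2+\delta\sum_{k=1}^NB_k,\tag{3.1}$$
*which is the cost of its angles. On the class $\mathcal U$, if $\nu<L$, it satisfies*
$$f(c_N)-f^*\le\frac{\nu R^2}{2(1-\nu/L)}+\delta\Big(2+\sum_{k=1}^NB_k\Big).\tag{3.2}$$

*Proof.* Let first $f=G_L\in S^{1,1}_{\mu,L}(E)$ and $u\in\operatorname{dom}G$. By Lemma 1, we can apply Lemma 3 with
$$P=G-\tfrac\sigma2\|\cdot\|^2,\qquad l_k=\pi_{x_k}-\tfrac\sigma2\|\cdot\|^2,\qquad s_k=g_k-\sigma w_k,\qquad\delta_k=\delta.$$
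The choice of $x_k$ gives $\Lambda\bar x_k=Lx_k+\sigma c_{k-1}$. Hence $r_k=\Lambda(\bar x_k-w_k)$, and
$$d=\alpha_kv-b_kr_k,\qquad z_k-u=v-\eta_kr_k.$$
Expand (2.4). The coefficient of $\|v\|^2$ vanishes by (2.2). The coefficient of $\langle r_k,v\rangle$ is $\alpha_k+\sigma t_kb_k-m_k\eta_k=0$. What remains is
$$\Psi_k-\Psi_{k-1}\le B_k\delta-D_k\|r_k\|^2\le B_k\delta.$$

For the analysis only, perform one more step with the exact value and gradient, taking $\alpha_{N+1}=t_N$ and $B_{N+1}=A_{N+1}=1$. In this step $\delta_{N+1}=0$, $x_{N+1}=\bar x_{N+1}=c_N$ and $y_{N+1}=w_{N+1}$. By Lemma 4,
$$D_{N+1}=\frac1\Lambda-\frac\sigma{2\Lambda^2}-\frac{t_N^2}{2(\nu+\sigma)}\ge\frac L{2\Lambda^2}.$$
Therefore $\Psi_{N+1}+\frac L2\|c_N-w_{N+1}\|^2\le\Psi_N$. Since $\Psi_{N+1}\ge G(w_{N+1})-G(u)$, we get
$$f(c_N)\le G(u)+\frac\nu2\|u\|^2+\delta\sum_{k=1}^NB_k.\tag{3.3}$$
Taking $u=x^*$ proves (3.1).

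For a problem in $\mathcal U$, apply (3.3) to the function $\bar f=G_L$ of Lemma 2. Choose $u$ with $\bar f(x^*)=G(u)+\frac L2\|u-x^*\|^2$. Then (3.2) follows from $|f-\bar f|\le\delta$ and
$$\frac\nu2\|u\|^2-\frac L2\|u-x^*\|^2\le\frac{\nu\|x^*\|^2}{2(1-\nu/L)}.\qquad\square$$

### 3.3 An explicit choice of angles

A simple policy is to advance as fast as (1.4) allows, subject to a cap on each step. It is an analogue of the switching policy of [3].

**Theorem 2.** *Let $0<\varphi<\pi/2$, $n>0$ and $N\ge n+\sqrt\kappa\,I(\varphi)+1$. There are admissible angles with $\varphi_0=\varphi$ and*
$$\sum_{k=1}^NB_k\le1+\frac{\kappa(\pi/2-\varphi)^2}{2n}.$$

*Proof.* Put $\Theta=\pi/2-\varphi$. Let $\varphi_k$ be the largest angle in $[\varphi_{k-1},\min\{\varphi_{k-1}+\Theta/n,\pi/2\}]$ that satisfies (1.4), and put $\psi_k=\varphi_k-\varphi_{k-1}$. We have $\psi_1>0$, since for $k=1$ the left side of (1.4) is of second order in $\psi_1$ and the right side is of first order. Thus $A_k>0$ for $k\ge1$.

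If $\varphi_k<\pi/2$, then either $\psi_k=\Theta/n$ or (1.4) is an equality. The first case occurs at most $n$ times. In the second case $\psi_k\ge\sqrt{2qA_k}$, so the interval $[\varphi_{k-1},\varphi_k]$ contributes at least $\sqrt q$ to $I(\varphi)$. This occurs at most $\sqrt\kappa\,I(\varphi)$ times. Hence $\varphi_N=\pi/2$, and
$$\sum B_k\le\sum\alpha_k+\frac\kappa2\sum\psi_k^2\le1+\frac{\kappa\Theta^2}{2n}.\qquad\square$$

## 4 Projected method with $(\delta,L,\mu)$-oracle

Now $Q$ is arbitrary. Since (1.2) holds only on $Q$, Lemma 1 is unavailable. We use the same potential with $\omega=\mu$.

### 4.1 The method

Choose $\nu>0$ and positive coefficients satisfying (2.1) and
$$A_N=1,\qquad M\alpha_k^2\le B_km_{k-1}\quad(1\le k\le N).\tag{4.1}$$

**Algorithm 2** (constrained problems)

1. Set $y_0=z_0=c_0=0$.
2. For $k=1,\dots,N$:
   - obtain $g_k$ from the oracle at $x_k=\bar x_k$, and set $r_k=g_k+\mu(c_{k-1}-x_k)$;
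   - let $z_k$ be the projection onto $Q$ of $z_{k-1}-\alpha_kr_k/(m_{k-1}+\mu t_{k-1}\alpha_k)$;
   - set $w_k=x_k+\frac{\alpha_k}{B_k}(z_k-z_{k-1})$, and compute $y_k,c_k$ by (2.3).
3. Return $y_N$.

The points $x_k,w_k,y_k$ are convex combinations of $z_0,\dots,z_k$, so they lie in $Q$.

### 4.2 Convergence rate

**Theorem 3.** *On the class $\mathcal C$, Algorithm 2 satisfies*
$$f(y_N)-f^*\le\frac{\nu R^2}2+\delta\sum_{k=1}^NB_k+\delta.$$
*The last term can be dropped if $B_N=1$.*

*Proof.* For $x\in Q$, the function
$$l^x(y)=f_x+\langle g_x,y-x\rangle+\frac\mu2\|y-x\|^2-\frac\mu2\|y\|^2$$
is affine with slope $g_x-\mu x$. Let $P=\sup_{x\in Q}l^x$. By (1.2), for $x,y\in Q$,
$$l^x(y)\le P(y)\le f(y)-\frac\mu2\|y\|^2\le l^x(y)+\delta+\frac M2\|y-x\|^2.\tag{4.2}$$
Put $\Delta=z_k-z_{k-1}$. Lemma 3 applies with $u=x^*$, $l_k=l^{x_k}$ and $\delta_k=\delta+\frac{M\alpha_k^2}{2B_k^2}\|\Delta\|^2$. Here $d=\alpha_k(z_k-u)$ and $v=(z_k-u)-\Delta$. In (2.4) the coefficient of $\|z_k-u\|^2$ vanishes by (2.2), which leaves
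$$\Psi_k-\Psi_{k-1}\le B_k\delta+\big\langle\alpha_kr_k+(m_{k-1}+\mu t_{k-1}\alpha_k)\Delta,\ z_k-u\big\rangle+\frac12\Big(\frac{M\alpha_k^2}{B_k}-m_{k-1}\Big)\|\Delta\|^2.$$
The inner product is nonpositive by the optimality condition of the projection. The last term is nonpositive by (4.1). Summing, and using $P(x^*)+\frac\mu2\|x^*\|^2\le f^*$, we obtain
$$P(y_N)+\frac\mu2\|y_N\|^2-f^*\le\frac{\nu R^2}2+\delta\sum_{k=1}^NB_k.$$
By (4.2) with $x=y=y_N$, we have $f(y_N)\le P(y_N)+\frac\mu2\|y_N\|^2+\delta$. This proves the first claim.

If $B_N=1$, then $y_N=w_N$. By (4.2), inequality (2.5) for $k=N$ remains true with $f(y_N)-\frac\mu2\|y_N\|^2$ in place of $P(y_N)$, so the extra $\delta$ is not needed. □

**Remark 2.** The fast gradient method of [2] uses $\bar A_0=1$ and $L(\bar A_{k+1}-\bar A_k)^2=\bar A_{k+1}(L+\mu\bar A_k)$. Take $A_k=B_k=\bar A_{k-1}/\bar A_{N-1}$ and $\nu=L/\bar A_{N-1}$. Then $L\alpha_k^2=A_k(\nu+\mu A_{k-1})\le B_km_{k-1}$, so (4.1) holds. Theorem 3 gives the bound $(LR^2/2+\delta\sum_{i<N}\bar A_i)/\bar A_{N-1}$ of [2, Theorem 6], from which (1.3) is derived.

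### 4.3 An explicit choice of coefficients

**Theorem 4.** *Let $0<\varphi<\pi/2$ and $n>0$. With suitable coefficients, Algorithm 2 makes*
$$N\le n+\sqrt{2\kappa}\,I(\varphi)+2\ln\frac1{\sin\varphi}+1$$
*calls and guarantees*
$$f(y_N)-f^*\le\frac{\mu R^2}2\tan^2\varphi+\frac{(\kappa-1)(\pi/2-\varphi)^2}{n}\,\delta+2\delta.$$

*Proof.* Put $\nu=\mu\tan^2\varphi$ and
$$\Theta=\frac\pi2-\varphi,\qquad\ell=\ln\frac1{\sin\varphi},\qquad\beta=\frac{(\kappa-1)\Theta^2}{(n+\ell)^2},\qquad m(A)=\nu+\mu A(2-A).$$
Let $\alpha_k$ be the largest $\alpha\in[0,t_{k-1}]$ with $M\alpha^2\le\min\{A_{k-1}+\alpha,\beta\}\,m_{k-1}$, and stop when $A_k=1$. Put $u_k=\alpha_k\sqrt{M/m_{k-1}}\le\sqrt\beta$ and $B_k=\max\{\alpha_k,u_k^2\}$. These coefficients are positive and satisfy (2.1) and the inequalities in (4.1).

Let $\ell_k=\frac12\ln(m_k/m_{k-1})$, so that $\sum\ell_k\le\ell$. Since $m$ is increasing on $[0,1]$,
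$$u_k(1-\ell_k)\le u_ke^{-\ell_k}\le\int_{A_{k-1}}^{A_k}\sqrt{\frac M{m(A)}}\,dA.\tag{4.3}$$
The integral over $[0,1]$ equals $\sqrt{\kappa-1}\,\Theta=\sqrt\beta\,(n+\ell)$. Hence $\sum u_k\le\sqrt\beta\,(n+2\ell)$ and
$$\sum B_k\le1+\beta(n+2\ell)\le1+\frac{(\kappa-1)\Theta^2}n.$$

If $A_k<1$, then $u_k^2=\min\{A_k,\beta\}$, and (4.3) gives
$$1\le\ell_k+\int_{A_{k-1}}^{A_k}\sqrt{\frac M{m(A)}}\Big(\frac1{\sqrt A}+\frac1{\sqrt\beta}\Big)dA.$$
So there are at most $\ell+\sqrt{2(\kappa-1)}\,I(\varphi)+n+\ell$ such steps. Theorem 3 concludes the proof. □

**Remark 3.** For $\delta=0$ and large $\kappa$, this gives a linear rate with exponent $\sqrt{2/\kappa}$ per step. Ushiyama [13] obtained that exponent for composite problems with exact gradients.

## 5 Lower bounds on the minimax error

Both lower bounds use a resisting oracle. We may assume that the method makes exactly $N$ calls, at distinct points $x_1,\dots,x_N$. Its output is denoted by $x_{N+1}$.

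### 5.1 Unconstrained problems

Our hard functions are described by three scalar sequences, as in Drori's refinement [5] of the construction in [6]. Two features are different. The oracle uses its tolerance $\delta$ to hide the pieces not yet discovered. The scalars are then matched to Algorithm 1 by convex duality.

Consider real variables $h_k,\gamma_k,\xi_k$ for $1\le k\le N+1$ and $\zeta_k$ for $1\le k\le N$. Put $\Gamma_k=\gamma_k(\gamma_k-\sigma\zeta_k)/\Lambda$. We maximize
$$V=h_{N+1}-\frac{\gamma_{N+1}^2}{2\Lambda}$$
subject to
$$h_k+\frac\sigma2\sum_{i<k}(\xi_i-\zeta_i)^2+\frac\sigma2\sum_{i\ge k}\xi_i^2\le\gamma_k\xi_k,\qquad1\le k\le N+1,\tag{5.1}$$
$$h_j-h_k+\Gamma_k+\frac\sigma2\sum_{k\le i<j}\zeta_i^2\le\delta,\qquad1\le k<j\le N+1,\tag{5.2}$$
$$\sum_k\xi_k^2\le R^2.\tag{5.3}$$

**Lemma 5.** *Take a feasible point with $\Gamma_k\ge0$ for all $k\le N$, and let $\dim E\ge2N+2$. Every method has error at least $V$ on some problem in $\mathcal S$.*

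*Proof.* When the method produces $x_k$, for $k\le N+1$, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and to $e_1,\dots,e_{k-1}$. Define
$$H_k(y)=h_k+\gamma_k\langle e_k,y\rangle+\frac\sigma2\Big\|y+\sum_{i<k}\zeta_ie_i\Big\|^2.$$
Let $G^k(y)=\max_{i\le k}H_i(y)$ if $\|y\|\le R$, and $G^k(y)=+\infty$ otherwise. Answer the $k$-th call with the exact value and gradient of $(G^k)_L$ at $x_k$. This answer depends only on vectors already chosen.

The final objective is $f=G_L$ with $G=G^{N+1}$. It belongs to $S^{1,1}_{\mu,L}(E)$, and its minimizer has norm at most $R$. At points that were not queried, let the oracle be exact.

We check that the $k$-th answer is valid for $f$. Write $w=w_{x_k}$, which is the proximal point of $G^k$ at $x_k$. Lemma 1 with zero error gives $\pi_{x_k}\le G^k\le G$ and $\pi_{x_k}(w)=G^k(w)$. It remains to show that $H_j(w)\le G^k(w)+\delta$ for $j>k$.

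By optimality of $w$, there are convex weights $\theta_1,\dots,\theta_k$ and $\tau\ge0$ with
$$(\Lambda+\tau)w=Lx_k-\sum_{i\le k}\theta_i\Big(\gamma_ie_i+\sigma\sum_{l<i}\zeta_le_l\Big).$$
Thus $\langle e_j,w\rangle=0$ for $j>k$, and $\langle e_k,w\rangle=-\theta\gamma_k/\Lambda$ for some $\theta\in[0,1]$. By (5.2) and $\Gamma_k\ge0$,
$$H_j(w)-H_k(w)=h_j-h_k+\theta\Gamma_k+\frac\sigma2\sum_{k\le i<j}\zeta_i^2\le\delta.$$
So the oracle is valid.

By (5.1) and (5.3), $f^*\le G(-\sum_k\xi_ke_k)\le0$. Finally, $e_{N+1}$ is orthogonal to $x_{N+1}$ and to $e_1,\dots,e_N$. Using $G\ge H_{N+1}$ and keeping only the coordinate along $e_{N+1}$, we get
$$f(x_{N+1})\ge h_{N+1}+\min_a\Big\{\gamma_{N+1}a+\frac\Lambda2a^2\Big\}=V.\qquad\square$$

**Lemma 6.** *The maximum $V^*$ of $V$ under (5.1)–(5.3) is attained, and every maximizer has $\Gamma_k\ge0$ for all $k\le N$. There are admissible angles of cost at most $V^*$.*

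*Proof.* The form $\Gamma_k+\frac\sigma2\zeta_k^2$ is positive definite in $(\gamma_k,\zeta_k)$, because $\sigma<2\Lambda$.

*Attainment.* The origin is feasible, so we may restrict to $V\ge0$. There, (5.1) and (5.3) give $h_k\le R|\gamma_k|$ for all $k$. In particular $\gamma_{N+1}^2/(2\Lambda)\le h_{N+1}\le R|\gamma_{N+1}|$. By (5.2) with $j=N+1$,
$$0\le\Gamma_k+\frac\sigma2\zeta_k^2\le\delta+h_k\le\delta+R|\gamma_k|.$$
All variables are therefore bounded, and the maximum is attained.

*Convexity.* Restrict for a moment to the region where all $\xi_k>0$, and use the variables $h_k$ and $(X_k,Y_k,Z_k)=(\xi_k^2,\zeta_k\xi_k,\gamma_k\xi_k)$. A quadratic form $F(\gamma,\xi,\zeta)$ becomes $X\,F(Z/X,1,Y/X)$. This perspective function is convex whenever $F(\cdot,1,\cdot)$ is convex. Each constraint function, and also $-V$, is an affine function of $h$ plus a sum of such forms. In (5.2) we group $\Gamma_k$ with $\frac\sigma2\zeta_k^2$.

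The restricted problem is thus convex. It is strictly feasible: take $\gamma=\zeta=0$, small $\xi_k>0$ and $h_k=-kC$ with $C$ large. By the Lagrange multiplier theorem under Slater's condition [10, Theorem 28.2], there are nonnegative multipliers $\alpha_k$, $\lambda_{kj}$ and $\nu/2$ for (5.1), (5.2) and (5.3) such that the Lagrangian is at most $V^*$ on the whole region.

*The multipliers.* The coefficient of each $h_k$ in the Lagrangian must vanish:
$$B_k:=\sum_{j>k}\lambda_{kj}=\alpha_k+\sum_{i<k}\lambda_{ik}\quad(k\le N),\qquad\alpha_{N+1}+\sum_{i\le N}\lambda_{i,N+1}=1.$$
Summing the first $k$ equations gives $\sum_{i\le k<j}\lambda_{ij}=A_k$. Hence (2.1) holds for $k\le N$, and $\alpha_{N+1}=t_N$. The Lagrangian equals
$$\frac{\nu R^2}2+\delta\sum_{k=1}^NB_k-\sum_{k=1}^{N+1}F_k,$$
where
$$F_k=B_k\Gamma_k-\alpha_k\gamma_k\xi_k+\frac{\sigma t_k}2(\xi_k-\zeta_k)^2+\frac{\sigma A_k}2(\xi_k^2+\zeta_k^2)+\frac\nu2\xi_k^2\quad(k\le N),$$
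$$F_{N+1}=\frac{\gamma_{N+1}^2}{2\Lambda}-t_N\gamma_{N+1}\xi_{N+1}+\frac{\nu+\sigma}2\xi_{N+1}^2.$$
These forms involve disjoint groups of variables. By homogeneity each is nonnegative for $\xi_k>0$, and hence everywhere, by symmetry and continuity. Letting the variables tend to zero gives
$$\frac{\nu R^2}2+\delta\sum_{k=1}^NB_k\le V^*.\tag{5.4}$$
At a maximizer of the unrestricted problem, the Lagrangian is at least $V^*$. So every $F_k$ vanishes there.

Next we show that $\nu>0$. Suppose $\nu=0$, and let $k$ be the first index with $\alpha_k>0$. If $k\le N$, then $A_k=B_k=\alpha_k$. At $\xi_k=\zeta_k=1$ we get $F_k=\alpha_k(\gamma_k-\sigma)(\gamma_k-\Lambda)/\Lambda$, which is negative for $\sigma<\gamma_k<\Lambda$. If $k=N+1$, then $t_N=1$, and $F_{N+1}=-L/2$ at $\gamma_{N+1}=\Lambda$, $\xi_{N+1}=1$. Both cases are impossible.

*The angles.* With the notation (2.6), completing squares gives
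$$F_k=\frac\sigma2(\zeta_k-t_k\xi_k-b_k\gamma_k)^2+\frac{m_k}2(\xi_k-\eta_k\gamma_k)^2+D_k\gamma_k^2\qquad(k\le N).\tag{5.5}$$
Hence $D_k\ge0$. Also, $F_{N+1}\ge0$ gives $t_N^2\le(\nu+\sigma)/\Lambda$. By Lemma 4 and (2.1), the angles (2.7) are admissible, and the maximum in (1.5) is at most the present $B_k$. By (5.4), their cost is at most $V^*$.

*The sign of $\Gamma_k$.* At a maximizer both squares in (5.5) vanish, so $\zeta_k=(b_k+t_k\eta_k)\gamma_k$. Therefore
$$\Lambda\Gamma_k=\gamma_k^2\,(1-qB_k-\sigma t_k\eta_k)=\frac{\gamma_k^2}{m_k}\Big((\nu+\sigma)(1-qB_k)-\sigma t_kt_{k-1}\Big).$$
This is nonnegative because $1-qB_k\ge t_k$ and $t_{k-1}\le1$. □

We can now prove the main result.

**Theorem 5.** *For all $N\ge1$, $\delta\ge0$, $0<\mu<L$ and $R>0$,*
$$\mathcal R_N(\mathcal S)=\mathcal E_N.$$
*The infimum defining $\mathcal E_N$ is attained. With minimizing angles, Algorithm 1 has error at most $\mathcal E_N$ on $\mathcal S$ in every dimension. In dimension at least $2N+2$, every deterministic method has error at least $\mathcal E_N$ on some problem in $\mathcal S$. Moreover, if $\mathcal E_N<LR^2/2$, then*
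$$\mathcal E_N\le\mathcal R_N(\mathcal U)\le\frac{\mathcal E_N}{1-2\mathcal E_N/(LR^2)}+2\delta.\tag{5.6}$$

*Proof.* Lemmas 5 and 6 and Theorem 1 give $\mathcal E_N\le V^*\le\mathcal R_N(\mathcal S)\le\mathcal E_N$. The angles of Lemma 6 are therefore optimal. They satisfy $\nu\le2\mathcal E_N/R^2$, so (3.2) gives (5.6). □

**Remark 4.** If $\sigma R^2\ge\sqrt q\,\delta$, the limiting accuracy on $\mathcal S$ is
$$\lim_{N\to\infty}\mathcal E_N=\big(1-\sqrt{\mu/L}\big)\,\delta.$$
Indeed, with $\rho=1/\cos\varphi_0$ we have $\sum B_k\ge\sum\alpha_k\ge1-\rho\sqrt q$. So every cost is at least $\sigma R^2(\rho-1)+\delta(1-\rho\sqrt q)\ge(1-\sqrt q)\delta$. Conversely, fix a small $\varphi_0$ and take $N$ equal steps $\psi$ up to $\arccos\sqrt q$. For large $N$ we have $\kappa(1-\cos\psi)\le\psi\tan\varphi_0\le\alpha_k$. These angles are then admissible, with $\sum B_k=1-\rho\sqrt q$. Now let $\varphi_0\to0$.

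### 5.2 Constrained problems

The term in $\kappa\delta$ in Theorem 4 is twice the one given by Theorem 2. We show that this factor is necessary, even though the method knows $Q$.

**Theorem 6.** *For all $N\ge1$,*
$$\mathcal R_N(\mathcal C)\ge\inf_{0<\varphi<\pi/2}\Big\{\frac{\mu R^2}2\tan^2\varphi+\frac{(\kappa-1)(\pi/2-\varphi)^2}{N+2}\,\delta\Big\}.$$

*Proof.* We may assume $\delta>0$. Put $n=N+1$. Choose $\delta'<\delta$ with $\frac{\delta'}n\big(1-\frac1{4n^2}\big)>\frac\delta{n+1}$, and let $C=\sqrt{2M\delta'}$.

*The scalars.* For $0<\varphi<\pi/2$, put $\psi=(\pi/2-\varphi)/n$ and $K=C\sqrt{\sin\psi\cot\varphi}$. The product $K\cos\varphi$ tends to $\infty$ and to $0$ at the two ends of this interval. Fix $\varphi$ with $K\cos\varphi=\mu R$. With $S_k=\sin(\varphi+k\psi)$, define for $1\le k\le n$
$$\gamma_k=C\sqrt{\frac{S_k}{S_{k-1}}},\qquad p_k=C\,\frac{S_k-S_{k-1}}{\sqrt{S_kS_{k-1}}},\qquad\xi_k=R\sqrt{\frac{\tan\varphi\,\sin\psi}{S_kS_{k-1}}}.$$
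These numbers are positive, and $\gamma_k-p_k=C\sqrt{S_{k-1}/S_k}\in(0,C]$. We use the identities
$$\frac{\sin\psi}{S_kS_{k-1}}=\cot(\varphi+(k-1)\psi)-\cot(\varphi+k\psi),\qquad\frac{p_k^2}{C^2}=\frac{\sin^2\psi}{S_kS_{k-1}}-2(1-\cos\psi).$$
For orthonormal $e_1,\dots,e_n$, put $o_k=\sum_{i\le k}p_ie_i$, $s_k=o_{k-1}+\gamma_ke_k$ and $\xi=\sum_k\xi_ke_k$. Telescoping gives
$$\|\xi\|=R,\qquad\|o_n\|^2=K^2-2nC^2(1-\cos\psi),\qquad\langle s_k,\xi\rangle=\frac{KR}{\cos\varphi}.\tag{5.7}$$
The last equality holds for $k=1$, and it extends to all $k$ because $\gamma_{k+1}\xi_{k+1}=(\gamma_k-p_k)\xi_k$. For $i\le k$ we also have
$$\|s_i-o_k\|^2\le C^2\Big(\frac{S_{i-1}}{S_i}+\sin\psi\cot(\varphi+i\psi)\Big)=C^2\cos\psi\le2M\delta'.\tag{5.8}$$

*The problem.* Take $0<\tau\le(\delta-\delta')/C$ and a coordinate space $E$ of dimension at least $n+R^2/\tau^2$. Let
$$Q=\{x:\ x\le0\text{ coordinatewise},\ \|x\|\le R\},\qquad f(x)=\frac\mu2\|x\|^2+\max_{k\le n}\langle s_k,x\rangle.$$
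When the method produces $x_k$, let $e_k$ be an unused coordinate vector with $\langle e_k,x_k\rangle\ge-\tau$. One exists, since fewer than $R^2/\tau^2$ coordinates of $x_k$ are below $-\tau$.

*The oracle.* At $x=x_k$, write $o=o_k$. Let $s$ maximize $\langle s,x\rangle-\frac1{2M}\|s-o\|^2$ over the convex hull of $s_1,\dots,s_k$, and answer
$$f_x=\frac\mu2\|x\|^2+\langle s,x\rangle,\qquad g_x=\mu x+s.$$
The left inequality of (1.2) is clear. The right one requires $\langle s_j-s,y\rangle-\frac M2\|y-x\|^2\le\delta$ for all $y\in Q$ and $j\le n$. For any vector $a$,
$$\langle a-s,y\rangle-\frac M2\|y-x\|^2\le T(a):=\langle a-s,x\rangle+\frac{\|a-s\|^2}{2M}.$$
For $j\le k$, optimality of $s$ gives $M\langle s_j-s,x\rangle\le\langle s-o,s_j-s\rangle$. By (5.8),
$$T(s_j)\le\frac{\|s_j-o\|^2-\|s-o\|^2}{2M}\le\delta'.$$
For $j>k$, the vector $s_j-o$ has nonnegative coordinates, so $\langle s_j,y\rangle\le\langle o,y\rangle$ on $Q$. It is thus enough to bound $T(o)$. Since $\langle o,x\rangle\le\langle s_k,x\rangle+C\tau$, the optimality condition for $j=k$ gives
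$$T(o)\le\frac{\|s_k-o\|^2-\|s_k-s\|^2}{2M}+C\tau\le\delta.$$
At points that were not queried, use the same rule with $k=n$. The case $j>k$ then does not arise, so the oracle is valid on all of $Q$.

*The error.* We have $f^*\le f(-\xi)=\mu R^2/2-KR/\cos\varphi$. The output satisfies
$$f(x_n)\ge\frac\mu2\|x_n\|^2+\langle o_n,x_n\rangle-C\tau\ge-\frac{\|o_n\|^2}{2\mu}-C\tau.$$
By (5.7) and the choice of $\varphi$,
$$f(x_n)-f^*\ge\frac{\mu R^2}2\tan^2\varphi+2n(\kappa-1)\delta'(1-\cos\psi)-C\tau.$$
Finally, $2(1-\cos\psi)\ge\psi^2(1-\psi^2/12)\ge\psi^2\big(1-\frac1{4n^2}\big)$. By the choice of $\delta'$, the theorem follows for small $\tau$. □

### 5.3 Required number of calls for a given target accuracy

Let $N_{\mathcal S}(\epsilon)$, $N_{\mathcal U}(\epsilon)$ and $N_{\mathcal C}(\epsilon)$ be the least $N$ for which the corresponding minimax error is at most $\epsilon$. Put
$$X=\frac{\sqrt\kappa}2\ln\frac{\mu R^2}\epsilon,\qquad Y=\frac{\pi^2}8\,\frac{\kappa\delta}\epsilon.$$

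**Theorem 7.** *Let $\kappa\to\infty$, $\mu R^2/\epsilon\to\infty$ and $\delta/\epsilon\to0$, at arbitrary relative speeds. Then*
$$N_{\mathcal S}(\epsilon)=(1+o(1))(X+Y),\qquad N_{\mathcal U}(\epsilon)=(1+o(1))(X+Y),$$
$$(1-o(1))\max\{X+Y,\,2Y\}\le N_{\mathcal C}(\epsilon)\le(1+o(1))(\sqrt2X+2Y).$$

*Proof.* Fix $0<\chi<1/4$. We let $\chi\to0$ after taking the limit in the statement.

*Upper bounds.* Choose $\varphi$ so that $\nu R^2/2=\chi\epsilon$, where $\nu=\sigma\tan^2\varphi$ for Algorithm 1 and $\nu=\mu\tan^2\varphi$ for Algorithm 2. Then $\nu/L\to0$ and $\ln(1/\sin\varphi)=o(X)$. By (2.8), $\sqrt\kappa\,I(\varphi)\le(1+o(1))X$.

For $\mathcal U$, apply Theorem 2 and (3.2) with $n=1+Y/(1-2\chi)$. For $\mathcal C$, apply Theorem 4 with $n=1+2Y/(1-2\chi)$. In both cases the error is at most $(1-\chi+o(1))\epsilon$, and the number of calls is as claimed.

*Lower bound for $\mathcal S$.* Suppose $\mathcal E_N\le\epsilon$. Take optimal angles and put $\psi_k=\varphi_k-\varphi_{k-1}$. The cost gives $\varphi_0\le\sqrt{2\epsilon/(\mu R^2)}$, and admissibility gives $\varphi_N\to\pi/2$. By (1.4) and concavity of the sine,
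$$\sin(\psi_k/2)\le\sqrt q\,\sin(\varphi_k/2)\le\sin(\sqrt q\,\varphi_k/2).$$
Hence $\psi_k\le\sqrt q\,\varphi_k$. Let $j$ be the first index with $\varphi_j\ge\chi$. Then $\varphi_j=\chi+o(1)$ and
$$j\ge\frac{\ln(\chi/\varphi_0)}{-\ln(1-\sqrt q)}\ge(1-o(1))X.$$
Since $\max_k\psi_k\to0$, the Cauchy–Schwarz inequality gives
$$\epsilon\ge\kappa\delta\sum_{k>j}(1-\cos\psi_k)\ge(1-o(1))\frac{\kappa\delta\,(\pi/2-\chi)^2}{2(N-j)}.$$
Thus $N-j\ge(1-o(1))(1-2\chi/\pi)^2Y$. Adding the two estimates proves the lower bound for $\mathcal S$, and hence for the larger classes.

*Lower bound for $\mathcal C$.* Suppose $\mathcal R_N(\mathcal C)\le\epsilon$. For some $\varphi$, the expression in Theorem 6 is at most $(1+\chi)\epsilon$. Its first term forces $\varphi\to0$. Its second term then gives $N+2\ge(2-o(1))Y/(1+\chi)$. The additive $2$ is negligible because $X\to\infty$. □

**Remark 5.** Suppose $\epsilon/\sqrt\kappa\ll\delta\ll\epsilon$ in Theorem 7. The bound (1.3) then never reaches $\epsilon$. The gradient methods of [2] guarantee this accuracy after $O(\kappa\ln(LR^2/\epsilon))$ calls, and the restarted method of [7] after $O(\frac{\kappa\delta}\epsilon\ln(\mu R^2/\epsilon))$ calls. In Theorem 7 the logarithm multiplies only $\sqrt\kappa$. We do not claim novelty for this order of magnitude, which one would expect from retuning an intermediate method between restarts. Our contribution is the exact minimax error for $\delta>0$ and the sharp constants. The term $X$ agrees with the results for exact oracles in [5, 6, 12]. The number $\pi^2/8$ also occurs in the work of Zhu, Zhang and Xia [14], as the sharp constant for averaged iterates of the projected subgradient method on strongly convex functions.

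**Remark 6.** The equality in Theorem 5 concerns the class $\mathcal S$. For $\mathcal U$ we have (5.6) and the sharp asymptotics of Theorem 7. For $\mathcal C$, the two bounds of Theorem 7 are asymptotically within a factor $1+1/\sqrt2$. They coincide when $X=o(Y)$, and then $N_{\mathcal C}(\epsilon)\sim\frac{\pi^2}4\kappa\delta/\epsilon$. We have not determined the best constant in front of the logarithm for $\mathcal C$.
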